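\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Construction}[Theorem]{Construction}
\newtheorem{Remark}[Theorem]{Remark}
\def\V{\mathfrak V}
\def\R{\mathbb R}
\def\Q{\mathcal Q}
\def\D{\mathcal D}
\def\cO{\mathcal O}
\def\dt{\Delta t}
\def\ap{\mathrm{ap}}
\def\ex{\mathrm{ex}}
\def\hQ{{\widehat Q}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diiv}{div}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Linear complexity at grid-size accuracy for implicit schemes\\ for hyperbolic and parabolic PDEs with rough coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

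\begin{abstract}
Each step of an implicit scheme for a wave or heat equation requires the solution of a shifted elliptic system. For $L^\infty$ coefficients and $N$ unknowns, the gamblets of Owhadi and Zhang reach grid-size accuracy in energy norm in $\cO(N\ln^{d+1}N)$ operations per system, after a precomputation of $\cO(N\ln^{3d}N)$ operations for each shift. Preconditioned iterations need $\cO(N\ln N)$ operations per system. We show that, for square integrable sources, $\cO(N)$ operations per system suffice in every dimension, after one deterministic precomputation of $\cO(N\ln N)$ operations. The same precomputation serves all shifts in a sector of the complex plane. We derive unconditionally stable schemes of cost $\cO(N)$ per step, with a priori error bounds that are uniform in the time step. We also evaluate the solution of the heat equation at any given time in $\cO(N)$ operations.
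\end{abstract}

\section{Introduction}

Implicit schemes replace a hyperbolic or parabolic PDE by a sequence of linear systems with matrix $zM+K$. Here $M$ and $K$ are the $N\times N$ mass and stiffness matrices of a mesh of size $h$, and the shift $z$ is set by the time step. We ask how many operations are needed to solve such a system to \emph{grid-size accuracy}, meaning an energy error at most $Ch\|g\|_{L^2}$ for a source $g$, when the coefficients are only bounded and uniformly elliptic.

For $H^2$-regular problems, full multigrid \cite{Brandt} needs $\cO(N)$ operations. It relies on the accuracy of coarse finite element solutions, which can be arbitrarily poor for rough coefficients \cite{BO}. Hierarchical matrices \cite{BH,Borm} and gamblets \cite{Owhadi} need no regularity, but lose powers of $\ln N$ that grow with the dimension $d$. Owhadi and Zhang \cite{OZ} adapted gamblets to $zM+K$ and proved error bounds for the resulting time stepping. Sch\"afer, Sullivan and Owhadi \cite{SSO} lowered the exponents by a sparse Cholesky factorization. The constants in these results depend on the contrast. At fixed contrast one can also precondition by a multilevel method for the Laplacian \cite{BPX,Xu}; see the discussion in \cite{AHKM}. This costs $\cO(N)$ per digit, hence $\cO(N\ln N)$ per system, which is the best bound per system that we know in the literature.

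In Section \ref{sec:solver} we remove the remaining logarithm (Theorem \ref{thm:main}). The cost per system is then optimal, since the output has $N$ entries.
\begin{center}
\begin{tabular}{l|l|l}
 & precomputation & each system\\\hline
gamblets \cite[Sec.~2.8]{OZ} & $N\ln^{3d}N$ for each shift & $N\ln^{d+1}N$\\
sparse Cholesky \cite{SSO} & $N\ln^{2d}N$ for each shift & $N\ln^{d}N$\\
preconditioned iteration \cite{BPX,Xu} & $N$ & $N\ln N$\\
Theorem \ref{thm:main} & $N\ln N$, once for all shifts & $N$
\end{tabular}
\end{center}

Sections \ref{sec:wave} and \ref{sec:heat} apply the solver to the implicit midpoint and implicit Euler schemes. A bounded number of iterations per step is known to keep the algebraic error at the level of the time truncation error in many cases \cite{DDE,BPST}. Here the algebraic error is $\cO(h)$, however large the time step is. In Section \ref{sec:complex} we use complex shifts to evaluate the parabolic solution at a given time in $\cO(N)$ operations, or $\cO(N\ln N)$ with the precomputation. The scheme proposed for this task in \cite[Sec.~6]{OZ} costs $\cO(N\ln^{3d+1}N)$. Contour quadrature \cite{LLPS} with preconditioned solves \cite{McT} costs $\cO(N\ln^2N)$.

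The solver is a full multigrid method on nested operator-adapted spaces with the strong approximation property of algebraic multigrid (see \cite{HV}). In numerical homogenization, such accuracy is obtained by letting the supports \cite{MP} or the local dimensions \cite{BL,HMP} grow like powers of a logarithm. Ye \cite{Ye} proved that bounded supports and bounded local dimensions cannot suffice if the basis sees only nearby values of the coefficient. Our algorithm therefore passes nearly harmonic functions from each dyadic cube to its children, improves them by a \emph{fixed} number of iterations, and discards those that have become small. No local problem is solved to high accuracy, and each level costs $\cO(N)$.

The number of surviving functions is bounded on average because every coefficient homogenizes on most dyadic cubes. The proof borrows the subadditive energy of Dal Maso and Modica \cite{DM}, the use of its additivity defect by Armstrong and Smart \cite{AS} (see also \cite{AKM}), Tartar's oscillating test functions \cite{MT}, and the compactness method of Avellaneda and Lin \cite{AL}. It also uses the determinant argument of Li and Wang \cite{LW}, which is applied to Kolmogorov widths in \cite{HMP}. The longer proofs are in the appendix.

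\section{A multiresolution solver}\label{sec:solver}

\subsection{The PDE}

Let $\Omega\subset(0,1)^d$ be a Lipschitz polyhedron, with $d\ge2$ (for $d=1$ the systems are tridiagonal). Let $a$ be a measurable symmetric matrix field with $0<\lambda_{\min}\le a\le\lambda_{\max}$, and let $\mu$ be measurable with $0<\mu_{\min}\le\mu\le\mu_{\max}$. Fix $\vartheta\in[3\pi/4,\pi)$ and put $\Sigma=\{z:|\arg z|\le\vartheta\}$, with $\arg0=0$. For $z\in\Sigma$ we consider
\begin{equation}\label{eq:pde}
z\mu u-\diiv(a\nabla u)=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
The equation in \cite{OZ} is the case $z=4/\zeta^2$.

Take a conforming, shape-regular, quasi-uniform simplicial mesh of $\Omega$ with largest diameter $h\le1/32$. Let $\mathcal N$ be its set of interior nodes and $N=\#\mathcal N\simeq h^{-d}$. Let $\V\subset H^1_0(\Omega)$ be the space of continuous piecewise affine functions, extended by zero, with nodal basis $(\varphi_x)_{x\in\mathcal N}$ and interpolant $I_hv=\sum_{x\in\mathcal N}v(x)\varphi_x$. Spaces are complexified when necessary. We write $C$ for constants depending only on $d$, $\Omega$, $\vartheta$, the mesh constants and the bounds on $a$ and $\mu$. Put
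\[
(u,v)=\int\mu u\bar v,\qquad a(u,v)=\int a\nabla u\cdot\nabla\bar v,\qquad |v|_h^2=h^d\sum_{x\in\mathcal N}|v(x)|^2 .
\]
Let $\|\cdot\|$ and $\|\cdot\|_a$ be the norms of the two forms, and $\|v\|_z^2=|z|\|v\|^2+\|v\|_a^2$. On $\V$ we have $|v|_h\simeq\|v\|$. Define $L:\V\to\V$ by $(Lu,v)=a(u,v)$, so that $C^{-1}\le L\le Ch^{-2}$. Define $f\in\V$ by $(f,v)=\int g\bar v$ for $v\in\V$. The finite element system for \eqref{eq:pde} is
\begin{equation}\label{eq:sys}
(z+L)u=f .
\end{equation}
The input consists of the mesh, $M$, $K$ and the load vector $(\int g\varphi_x)_x$. We count exact arithmetic operations, comparisons and square roots.

\begin{Theorem}\label{thm:main}
There is a deterministic precomputation, independent of $z$ and $g$, that takes at most $CN\ln N$ operations and returns at most $CN$ numbers, after which the following holds. For every $z\in\Sigma$ and $\eta\in(0,\frac12]$, Algorithm \ref{alg:solve} takes at most $CN\ln(1/\eta)$ operations. Its output $u^\ap=Sf$ is linear in $f$, and the solution $u$ of \eqref{eq:sys} satisfies
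\begin{equation}\label{eq:main}
\|u-u^\ap\|_z\le\eta\min\big\{\|u\|_z,\ h(1+|z|h^2)^{1/2}\|Lu\|\big\}
\le C\eta\min\big\{\|g\|_{H^{-1}},\ h\|g\|_{L^2}\big\}.
\end{equation}
In particular, grid-size accuracy costs $\cO(N)$ operations.
\end{Theorem}

\begin{Remark}
The accuracy $\eps\|g\|_{H^{-1}}$ of \cite[Sec.~2.8]{OZ} is obtained in $\cO(N\ln\frac1\eps)$ operations, as with a preconditioned iteration. The gain over such an iteration is the factor $h$ for $g\in L^2$. For a single system, the precomputation cancels this gain. As in \cite{OZ}, the constants depend on the contrast. The constant in the operation count comes from a compactness argument and is not explicit, but the algorithms do not use it. We treat piecewise affine elements only, and we do not study rounding errors.
\end{Remark}

\subsection{The hierarchy of cubes}

Choose $q$ with $H_0:=2^{-q}\in[16h,32h)$ and put $H_j=2^jH_0$. Thus level $0$ is the finest. For $0\le j\le q$, let $\Q_j$ be the set of half-open dyadic cubes of side $H_j$ that contain a node of $\mathcal N$. The parent of $Q$ is $\hQ$, and $\alpha Q$ is the open concentric cube of side $\alpha H_j$. Note that $5Q\subset3\hQ$. For $Q\in\Q_j$ put
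\[
\|v\|_Q^2=\|\nabla v\|_{L^2(3Q)}^2+H_j^{-2}\|v\|_{L^2(3Q)}^2,\qquad\text{so that}\quad\|v\|_Q\le2\|v\|_\hQ .
\]

For an open cube $D$, let $\V(D)$ consist of the functions in $\V$ that vanish outside $D$. We call $v\in\V$ \emph{harmonic in $D$} if $a(v,w)=0$ for all $w\in\V(D)$. Let $I-\Pi_Q$ be the $a$-orthogonal projection of $\V$ onto $\V(3Q)$. Then $\Pi_Qv$ is harmonic in $3Q$. By Friedrichs' inequality there is $C_1\ge1$ with
\begin{equation}\label{eq:C1}
\|\Pi_Qv\|_Q\le C_1\|v\|_Q,\qquad\|(I-\Pi_Q)v\|_Q\le C_1\|v\|_Q .
\end{equation}

All linear systems below are treated by one iteration, based on the preconditioners of \cite{BPX,KY,Xu}. Let $\Theta_i(D)$ be the set of multilinear hat functions of the grid $H_i\mathbb Z^d$ whose support, enlarged by $h$ in each coordinate, lies in $D\cap\Omega$. Let $U$ be a subspace of $\V(D)$ containing $I_h\theta$ for all $\theta\in\Theta_i(D)$, $j\le i\le q$. Let $\Psi$ be a real $|\cdot|_h$-orthonormal basis of $U$. For a functional $r$ on $U$ put
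\begin{equation}\label{eq:bpx}
\mathcal Br=\frac1{|z|+h^{-2}}\sum_{\psi\in\Psi}r(\psi)\psi+\sum_{\substack{j\le i\le q\\|z|H_i^2\le1}}H_i^{2-d}\sum_{\theta\in\Theta_i(D)}r(I_h\theta)I_h\theta .
\end{equation}

\begin{Lemma}\label{lem:sweep}
For $z\in\Sigma$ there is a linear iteration for Galerkin problems in $U$ with the form $z(\cdot,\cdot)+a(\cdot,\cdot)$ whose error operator has norm at most $1/8$ for $\|\cdot\|_z$. One step, called a \emph{sweep}, uses at most $C2^j$ vector operations and applications of $\mathcal B$ and of the mass and stiffness matrices of $U$. The iteration is real if $z\ge0$.
\end{Lemma}

The proof is in Subsection \ref{app:sweep}. Each element of $\Theta_{i+1}(D)$ is a combination of $3^d$ elements of $\Theta_i(D)$, so the sum over $i$ in \eqref{eq:bpx} is evaluated recursively. In particular, taking $j=0$, a sweep in $U=\V(D)$ costs $C|D|h^{-d}$ operations for $D=3Q$, $4Q$ or $5Q$.

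\subsection{The hierarchy of local spaces}

A \emph{family} is a linear map $Y:\R^n\to\V$, given by its $n$ columns. We put $\|Y\|_Q=\sup_{|c|\le1}\|Yc\|_Q$. As in \cite{Owhadi,OZ}, normalized indicator functions serve as measurement functions.

\begin{Construction}\label{con:Z}
Let $\kappa\ge1$ be an integer and $Q\in\Q_j$. Divide $4Q$ into $\kappa^d$ equal cubes, with $L^2$-normalized indicators $\phi_i$. Define $G_D\phi\in\V(D)$ by $a(G_D\phi,v)=\int\phi v$ for $v\in\V(D)$, and put
\[
Z_Q^\ex c=\kappa^2H_j^{-1}(G_{5Q}-G_{4Q})\sum_ic_i\phi_i .
\]
\end{Construction}

\begin{Lemma}\label{lem:Z}
The columns of $Z_Q^\ex$ are harmonic in $4Q$, and $\|Z_Q^\ex\|_Q\le C\kappa^2$. There is $C_0$, independent of $\kappa$, with the following property. If $\|Z-Z_Q^\ex\|_Q\le1$ and $e$ is harmonic in $3\hQ$, then some vector $c$ satisfies
\[
|c|+\|e-Zc\|_Q\le C_0\kappa^{-1}\|e\|_\hQ .
\]
\end{Lemma}

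The proof is in Subsection \ref{app:Z}. We now fix
\[
\beta=2^{d+3},\qquad\eps_0=\frac1{C_1\beta^2},\qquad\nu=\frac1{16C_1\beta},\qquad\kappa=\lceil C_0/\eps_0\rceil .
\]
Let $\widetilde\Pi_Qv=v-w$, where $w\in\V(3Q)$ approximates $(I-\Pi_Q)v$ by a fixed number of sweeps with $z=0$, started from zero. We choose this number so that
\begin{equation}\label{eq:tPi}
\Pi_Q\widetilde\Pi_Q=\Pi_Q,\qquad\|(I-\Pi_Q)\widetilde\Pi_Qv\|_Q\le\frac{\nu}{2C_1}\|(I-\Pi_Q)v\|_Q .
\end{equation}
In Algorithm \ref{alg:local}, the families attached to $Q$ are computed and stored only on the simplices that meet $3Q$.

\begin{algorithm}[ht]
\caption{Local spaces.}\label{alg:local}
\begin{algorithmic}[1]
\STATE Let $Y_Q$ be the empty family for $Q=[0,1)^d$.
\FOR{$j=q-1$ down to $0$, and $Q\in\Q_j$}
\STATE By a fixed number of sweeps in $\V(4Q)$ and $\V(5Q)$, compute $Z_Q$ with $\|Z_Q-Z_Q^\ex\|_Q\le1$.
\STATE Compute $X_Q=\widetilde\Pi_Q[\beta Y_\hQ,\,Z_Q]$ and its Gram matrix $\Gamma$ for $\|\cdot\|_Q$.
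\STATE By Jacobi rotations, find an orthogonal $O$ such that the off-diagonal part of $O^T\Gamma O$ has Frobenius norm at most $1/4$.
\STATE Let $O_Q$ consist of the columns $o$ of $O$ with $o^T\Gamma o\ge1/2$. Put $Y_Q=X_QO_Q$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:local}
There are numbers $b(Q)\ge1$ with
\begin{equation}\label{eq:moment}
b(\hQ)\le b(Q),\qquad\sum_{Q\in\Q_j}b(Q)^5\le CH_j^{-d}\quad(0\le j\le q),
\end{equation}
such that the following statements hold.
\begin{enumerate}
\item For all $u\in\V$ and all $j$, $\ \sum_{Q\in\Q_j}\min_c\|u-Y_Qc\|_Q^2\le CH_j^2\|Lu\|^2$.
\item The family $Y_Q$ has at most $Cb(Q)$ columns.
\item Algorithm \ref{alg:local} takes at most $CN\ln N$ operations.
\end{enumerate}
\end{Theorem}

The proof occupies Subsections \ref{app:hom} and \ref{app:local}.

\subsection{Multiresolution decomposition}

Write $1_Qv=\sum_{x\in\mathcal N\cap Q}v(x)\varphi_x$. We cut the local functions off in this way and orthonormalize them level by level, as is done for the tentative prolongators of aggregation multigrid \cite{VMB}.

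\begin{Construction}\label{con:V}
For $Q\in\Q_0$ let $W_Q=1_Q\V$. Given the spaces $W_Q$ of level $j$, let $\V_j=\bigoplus_{Q\in\Q_j}W_Q$, and let $P_j$ be the $|\cdot|_h$-orthogonal projection onto $\V_j$. For $Q\in\Q_j$ with $j\ge1$, let
\[
W_Q=P_{j-1}1_Q\big(\operatorname{range}Y_Q+\{\text{multilinear polynomials}\}\big).
\]
Store an orthonormal basis of $W_Q$ through its coordinates in the bases of the children of $Q$. Store also the coordinates of the multilinear monomials in this basis, and the mass and stiffness matrices of $\V_j$.
\end{Construction}

\begin{Theorem}\label{thm:multi}
We have $\V=\V_0\supset\V_1\supset\dots\supset\V_q$ and
\begin{equation}\label{eq:sap}
\|u-P_ju\|\le CH_j^2\|Lu\|\qquad(u\in\V).
\end{equation}
Construction \ref{con:V} takes at most $CN\ln N$ operations and returns at most $CN$ numbers. A sweep in $\V_j$, or a transfer between $\V_j$ and $\V_{j+1}$, costs at most $C2^{-j}N$ operations.
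\end{Theorem}

\begin{proof}
The spaces are nested by definition. Let $j\ge1$ and $y=\sum_{Q\in\Q_j}1_QY_Qc_Q$, with the minimizers $c_Q$ of Theorem \ref{thm:local}(1). Since $|1_Qv|_h\le CH_j\|v\|_Q$, we have $|u-y|_h\le CH_j^2\|Lu\|$. Since $P_{j-1}y\in\V_j$,
\[
|u-P_ju|_h\le|u-P_{j-1}y|_h\le|u-P_{j-1}u|_h+CH_j^2\|Lu\| .
\]
Summing the geometric series gives \eqref{eq:sap}.

We have $\dim W_Q\le Cb(Q)$. The coordinates of one vector $P_{j-1}1_Qv$ are found by ascending the tree below $Q$, in $C\sum_{Q'\subset Q}b(Q')^2$ operations. Since $b(Q)\le b(Q')$, all projections and Gram--Schmidt steps of level $j$ cost at most $C\sum_{i\le j}\sum_{Q'\in\Q_i}b(Q')^3\le CN$. The mass and stiffness matrices of $\V_j$ couple only cubes that touch. By \eqref{eq:moment} they have at most $CH_j^{-d}$ entries, and they are obtained from those of $\V_{j-1}$ in $CH_j^{-d}$ operations. The transfer matrices also have at most $CH_j^{-d}$ entries.

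By induction, $W_Q$ contains $1_Qp$ for every multilinear $p$. So Lemma \ref{lem:sweep} applies to $U=\V_j$ and $D=(-1,2)^d$, and $\mathcal B$ costs $CH_j^{-d}$ operations. A sweep costs $C2^jH_j^{-d}\le C2^{-j(d-1)}N\le C2^{-j}N$.
\end{proof}

\subsection{Linear solve}

\begin{algorithm}[ht]
\caption{Linear solve.}\label{alg:solve}
\begin{algorithmic}[1]
\STATE Restrict the load vector to $\V_1,\dots,\V_q$. Put $\tilde u_{q+1}=0$.
\STATE For $j=q$ down to $0$, obtain $\tilde u_j$ by one sweep in $\V_j$ started from $\tilde u_{j+1}$.\label{line:fmg}
\STATE Obtain $u^\ap$ by $\lceil C\ln(1/\eta)\rceil$ sweeps in $\V_0$ started from $\tilde u_0$.\label{line:last}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The precomputation consists of sorting the mesh into cubes, Algorithm \ref{alg:local} and Construction \ref{con:V}. The operation counts follow from Theorems \ref{thm:local} and \ref{thm:multi}.

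Put $\gamma=\cos(\vartheta/2)$. The form $z(\cdot,\cdot)+a(\cdot,\cdot)$ has norm at most $1$ for $\|\cdot\|_z$, and
\begin{equation}\label{eq:coer}
\operatorname{Re}\big[e^{-\frac i2\arg z}\big(z\|v\|^2+\|v\|_a^2\big)\big]\ge\gamma\|v\|_z^2 .
\end{equation}
Let $u_j$ be the Galerkin solution in $\V_j$, and put $u_{q+1}=0$, $P_{q+1}=0$. Then \eqref{eq:sap} also holds for $j=q+1$. C\'ea's lemma and the inverse inequality $\|v\|_z\le C(|z|+h^{-2})^{1/2}\|v\|$ give
\begin{equation}\label{eq:gal}
\|u-u_j\|_z\le C\min\big\{\|u\|_z,\ 4^jh(1+|z|h^2)^{1/2}\|Lu\|\big\}.
\end{equation}
From $\|u_j-\tilde u_j\|_z\le\frac18\|u_j-\tilde u_{j+1}\|_z$ we get $\|u-\tilde u_j\|_z\le\frac98\|u-u_j\|_z+\frac18\|u-\tilde u_{j+1}\|_z$. Hence
\begin{equation}\label{eq:fmg}
\|u-\tilde u_j\|_z\le\frac98\sum_{i=j}^{q+1}8^{j-i}\|u-u_i\|_z ,
\end{equation}
and \eqref{eq:gal} holds with $\tilde u_j$ in place of $u_j$. For $j=0$, Line \ref{line:last} replaces the constant $C$ by $\eta$. This is the first inequality in \eqref{eq:main}.

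By \eqref{eq:coer}, $\|u\|_z\le C\|g\|_{H^{-1}}$. The eigenvalues $\lambda$ of $L$ satisfy $|z+\lambda|\ge\gamma(|z|+\lambda)$ and $\lambda\le Ch^{-2}$. Therefore
\begin{equation}\label{eq:Lu}
(1+|z|h^2)\|Lu\|\le C\|f\|\le C\|g\|_{L^2},
\end{equation}
which gives the second inequality.
\end{proof}

For time stepping we symmetrize the solver. Let $z>0$, and let $S^*$ be the adjoint of $S$ for $(\cdot,\cdot)$. It is applied at the same order of cost, by transposing the linear operations of Algorithm \ref{alg:solve} and reversing their order. Put
\[
\widehat S=S+S^*-S^*(z+L)S,\qquad J=(I+L/z)^{1/2}.
\]
The next lemma says that $\widehat S$ is the exact solver for a slightly larger mass. Enlarging the mass to obtain a cheap stable scheme is a classical idea; see \cite{DD}.

\begin{Lemma}\label{lem:mass}
We have $\widehat S=(z(I+R)+L)^{-1}$, where $R\ge0$ is self-adjoint and
\[
\|R^{1/2}v\|\le C\eta\min\{\|Jv\|,\ h\|Jv\|_a\}\qquad(v\in\V).
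\]
\end{Lemma}

\begin{proof}
Let $A=z+L$ and $E=I-SA$. The adjoint of $E$ for $\|\cdot\|_z$ is $E^\dagger=I-S^*A$, and $F:=I-\widehat SA=E^\dagger E$. By \eqref{eq:main}, $0\le F\le\frac14$ in that inner product. Hence $zR:=\widehat S^{-1}-A=AF(I-F)^{-1}$ satisfies $0\le z(Rv,v)\le\frac43\|Ev\|_z^2$. Now apply \eqref{eq:main} with $u=v$. We have $\|v\|_z^2=z\|Jv\|^2$. Since $L\le Ch^{-2}$, we also have $(1+zh^2)\|Lv\|^2\le Cz\|Jv\|_a^2$.
\end{proof}

\section{The wave equation with rough coefficients}\label{sec:wave}

The space discretization of $\mu\partial_t^2u-\diiv(a\nabla u)=g$ is $\ddot u+Lu=f$, with initial position $u_0\in\V$ and velocity $v_0\in\V$. Let $T$ be a positive multiple of $\dt$. For any sequence we write $w_n'=(w_{n+1}-w_n)/\dt$. With $F_n=f((n+\frac12)\dt)$, the implicit midpoint rule is
\begin{equation}\label{eq:mid}
u_n'=\tfrac12(v_n+v_{n+1}),\qquad v_n'=F_n-\tfrac12L(u_n+u_{n+1}).
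\end{equation}
Take $z=4/\dt^2$, $u_0^\ap=u_0$ and $p_0=v_0$. The accelerated rule is
\begin{equation}\label{eq:midap}
\begin{aligned}
u^\ap_{n+1}&=u^\ap_n+\widehat S\big(\tfrac4\dt p_n+2F_n-2Lu_n^\ap\big),\\
p_{n+1}&=p_n+\dt\big(F_n-\tfrac12L(u_n^\ap+u_{n+1}^\ap)\big).
\end{aligned}
\end{equation}
We store $p_n$ as a load vector, so $M$ is never inverted. A step costs $CN\ln(1/\eta)$ operations. With suprema taken over $[0,T]$, put
\begin{align*}
\D_0&=\|u_0\|_a+\|v_0\|+(1+T)\sup\|f\|,\\
\D_1&=\|f(0)-Lu_0\|_a+\|Lv_0\|+\sup\|\dot f\|+\int_0^T\|\ddot f\|\,dt .
\end{align*}

\begin{Theorem}\label{thm:wave}
The scheme \eqref{eq:midap} is the exact midpoint rule for the mass $I+R$. It is therefore symplectic, and for $f=0$ it conserves $\|u_n^\ap\|_a^2+((I+R)^{-1}p_n,p_n)$. For every $\dt>0$,
\[
\max_{n\dt\le T}\|u_n^\ap-u_n\|_a+\max_{n\dt<T}\|(u^\ap)_n'-u_n'\|\le C\eta\min\Big\{\frac T\dt\D_0,\ (1+T)h\D_1\Big\}.
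\]
\end{Theorem}

The proof is in Subsection \ref{app:wave}.

\begin{Remark}
With $\eta=\frac12$, the second bound gives grid-size accuracy at cost $\cO(N)$ per step, with no relation between $h$ and $\dt$. The quantity $\D_1$ is bounded uniformly in $h$ if, for example, the medium starts from rest, $g\in W^{2,1}(0,T;L^2)$ and $g(\cdot,0)=0$.

For data of finite energy, $\eta=\min\{\frac12,\dt^3/T\}$ gives the error $C\dt^2\D_0$. This is the order obtained in \cite[Thm.~3.1]{OZ}, with velocities compared here at half steps. The cost per step is $CN\ln(2+T/\dt^3)$, with no logarithm of $N$.
\end{Remark}

\section{The parabolic equation with rough coefficients}\label{sec:heat}

The space discretization of $\mu\partial_tu-\diiv(a\nabla u)=g$ is $\dot u+Lu=f$. With $f_n=f(n\dt)$, the implicit Euler scheme is $u_n'+Lu_{n+1}=f_{n+1}$. We take $z=1/\dt$ and replace it by
\begin{equation}\label{eq:euler}
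u_0^\ap=u_0,\qquad u_{n+1}^\ap=u_n^\ap+\widehat S(f_{n+1}-Lu_n^\ap).
\end{equation}

\begin{Theorem}\label{thm:euler}
A step of \eqref{eq:euler} costs $CN\ln(1/\eta)$ operations. For every $\dt>0$ and $n\dt\le T$,
\begin{align*}
\|u_n^\ap-u_n\|_a&\le C\eta\Big(\|u_0\|_a+(T/\dt)^{1/2}\sup\|g\|_{H^{-1}}\Big),\\
\|u_n^\ap-u_n\|_a&\le C\eta h\Big(\|f(0)-Lu_0\|+\int_0^T\|\dot f\|\,dt\Big).
\end{align*}
\end{Theorem}

The proof is in Subsection \ref{app:euler}. The first bound has $(T/\dt)^{1/2}$ where \cite[Thm.~4.1]{OZ} has $(T/\dt)^2$. The second gives grid-size accuracy at cost $\cO(N)$ per step.

\section{Complex shifts and the parabolic equation in linear complexity}\label{sec:complex}

Fully implicit Runge--Kutta methods lead to the matrices $M+\dt\lambda K$ and $M+\dt^2\lambda^2K$, where $\lambda$ is an eigenvalue of the Runge--Kutta matrix. The complexity of these solves is studied only numerically in \cite[Sec.~5]{OZ}. If $\operatorname{Re}\lambda>0$, the shifts $(\dt\lambda)^{-1}$ and $(\dt\lambda)^{-2}$ lie in a sector independent of $\dt$, so Theorem \ref{thm:main} covers them.

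Complex shifts also allow us to skip the time steps. We telescope the inverse Laplace transform over the levels and use few quadrature nodes on the expensive levels, as in multilevel Monte Carlo \cite{Giles}. Differences of fine and coarse resolvents appear in a contour formula for a quantum algorithm in \cite{Li}. The $\cO(\ln^3N)$ nodes and weights below are universal numbers, which we regard as tabulated.

\begin{Theorem}\label{thm:jump}
Let $\dot u+Lu=f$ and $u(0)=u_0$, with $f$ independent of time. After the precomputation of Theorem \ref{thm:main}, for any $t>0$ one can compute in $CN$ operations a function $u^\ap\in\V$ with
\[
\|u(t)-u^\ap\|_a\le Ch\D,\qquad\D=t^{-1}\|u_0\|+\|f\| .
\]
\end{Theorem}

\begin{proof}
On the contour $\xi=1-|s|+is$, $s\in\R$, we have
\[
u(t)=\frac1{2\pi i}\int e^\xi w(\xi)\,d\xi,\qquad w(\xi)=(\xi/t+L)^{-1}(u_0/t+f/\xi).
\]
The $\frac12$-neighborhood $\mathcal U$ of the contour lies in $\{|\arg\xi|\le3\pi/4,\ |\xi|\ge1/5\}$. Let $w_j(\xi)$ be the Galerkin approximation of $w(\xi)$ in $\V_j$, with $w_{q+1}=0$. Then $w=\sum_{j=0}^q(w_j-w_{j+1})$. Each difference is holomorphic in $\mathcal U$. By \eqref{eq:gal} and \eqref{eq:Lu}, its energy norm there is at most $C4^jh\D$.

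Truncate the contour to $|s|\le m$, and use the $m$-point Gauss rule on each of the $2m$ unit intervals in $s$. For $\phi$ bounded and holomorphic in $\mathcal U$, this integrates $e^\xi\phi$ with error at most $Ce^{-m/C}\sup_{\mathcal U}\|\phi\|_a$. The weights, including the factor $e^\xi$, have absolute sum at most $C$. For the $j$-th difference take $m=\lceil C(j+1)\rceil$, so that the quadrature error is at most $C2^{-j}h\D$.

Restrict the load vectors of $u_0$ and $f$ to all levels once. At each node of the $j$-th rule, run Line \ref{line:fmg} of Algorithm \ref{alg:solve} down to level $j$, then do $j$ more sweeps in $\V_j$. By \eqref{eq:fmg} this gives $w_j(\xi)$ with error at most $C2^{-j}h\D$, in $C(j+1)2^{-j}N$ operations. Treat $w_{j+1}(\xi)$ in the same way, and form the quadrature sum in $\V_j$. Finally add these sums from coarse to fine. The total error is at most $C\sum_j2^{-j}h\D$, and the total cost is at most $CN\sum_j(j+1)^32^{-j}$.
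\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}

We use two standard multilevel inequalities on $\R^d$; see \cite{Oswald}. Let $F_i\in L^2$ be continuous and piecewise multilinear on the grid $H_i\mathbb Z^d$. For $v\in H^1(\R^d)$ let $\mathcal I_iv=\sum_\theta(\avg_{\operatorname{supp}\theta}v)\theta$, summed over all hat functions of that grid. Then
\begin{equation}\label{eq:ml}
\Big\|\nabla\sum_iF_i\Big\|_{L^2}^2\le C\sum_iH_i^{-2}\|F_i\|_{L^2}^2,\qquad\sum_iH_i^{-2}\|v-\mathcal I_iv\|_{L^2}^2\le C\|\nabla v\|_{L^2}^2 .
\end{equation}
The first follows from the strengthened Cauchy--Schwarz inequality. For the second, $\mathcal I_i$ is local, bounded in $L^2$ and exact on affine functions. Hence $\|v-\mathcal I_iv\|_{L^2}^2\le C\int\min\{1,H_i^4|\xi|^4\}|\hat v|^2d\xi$, and one sums over $i$.

Since $H_0\simeq h$, local inverse estimates show that every $F$ in the span of $\bigcup_i\Theta_i(D)$ satisfies
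\begin{equation}\label{eq:Ih}
\|F-I_hF\|_{L^2}+h\|\nabla I_hF\|_{L^2}\le Ch\|\nabla F\|_{L^2}\le C\|F\|_{L^2}.
\end{equation}
Let $j\le i\le i_*$ be the levels present in \eqref{eq:bpx}. By the additive Schwarz identity and the $L^2$ stability of hat functions, $\langle\mathcal B^{-1}v,v\rangle$ is equivalent to
\[
\mathcal M(v)=\min\Big\{(|z|+h^{-2})\|v_*\|^2+\sum_{i=j}^{i_*}H_i^{-2}\|F_i\|_{L^2}^2\Big\}.
\]
The minimum is over $v=v_*+\sum_iI_hF_i$ with $v_*\in U$ and $F_i\in\operatorname{span}\Theta_i(D)$. We claim that
\begin{equation}\label{eq:equiv}
C^{-1}\|v\|_z^2\le\mathcal M(v)\le C4^j\|v\|_z^2\qquad(v\in U).
\end{equation}
The lower bound follows from the inverse inequality, \eqref{eq:ml}, \eqref{eq:Ih} and $|z|\sum_{i=j}^{i_*}H_i^2\le2$.

For the upper bound, if $|z|H_j^2>1$ take $v_*=v$. Otherwise let $\mathcal I_i^0v$ keep only the terms of $\mathcal I_iv$ with $\theta\in\Theta_i(D)$. Let $\rho$ be the distance to the complement of $D\cap\Omega$. Then $\|\mathcal I_iv-\mathcal I_i^0v\|_{L^2}^2\le C\int_{\rho\le CH_i}|v|^2$. Hardy's inequality in $\Omega$ and in the cube $D$ gives $\|v/\rho\|_{L^2(D\cap\Omega)}\le C\|\nabla v\|_{L^2}$. So the second inequality in \eqref{eq:ml} also holds for $\mathcal I_i^0$.

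Put $F_i=\mathcal I_i^0v-\mathcal I_{i+1}^0v$ for $i<i_*$, and $F_{i_*}=\mathcal I_{i_*}^0v$. Since $H_{i_*}^{-2}\le4|z|+1$, we get $\sum_iH_i^{-2}\|F_i\|_{L^2}^2\le C\|v\|_z^2$. By \eqref{eq:ml} and \eqref{eq:Ih}, the remainder $v_*=v-I_h\mathcal I_j^0v\in U$ has $\|v_*\|\le CH_j\|v\|_z$. As $|z|\le h^{-2}$ in this case, \eqref{eq:equiv} follows.

Let $A$ be the matrix of $\|\cdot\|_z^2$ on $U$. Let $A'$ be the Galerkin matrix multiplied by $e^{-\frac i2\arg z}$. By \eqref{eq:equiv}, $C2^j$ Chebyshev steps preconditioned by $\mathcal B$ define a real symmetric matrix $\mathcal C$ with $\frac12A^{-1}\le\mathcal C\le\frac32A^{-1}$. By \eqref{eq:coer}, $\mathcal C^{1/2}A'\mathcal C^{1/2}$ has Hermitian part at least $\gamma/2$ and norm at most $3/2$. Hence $I-\frac{2\gamma}9\mathcal CA'$ contracts by the factor $(1-\gamma^2/9)^{1/2}$ in the norm of $\mathcal C^{-1}$. A fixed number of these Richardson steps is a sweep. \qed

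\subsection{Proof of Lemma \ref{lem:Z}}\label{app:Z}

Let $\chi$ be smooth and let $v$ be affine on a simplex $\tau$. If $\chi v$ vanishes at the vertices of $\tau$ on $\partial\Omega$, the interpolation estimate in $W^{2,\infty}(\tau)$ gives
\begin{equation}\label{eq:super}
\|\nabla(\chi v-I_h(\chi v))\|_{L^2(\tau)}\le Ch\big(\|\nabla\chi\|_{L^\infty(\tau)}\|\nabla v\|_{L^2(\tau)}+\|\nabla^2\chi\|_{L^\infty(\tau)}\|v\|_{L^2(\tau)}\big).
\end{equation}
Let $Q\in\Q_j$ and $H=H_j\ge16h$. We first recall the discrete Caccioppoli inequality:
\begin{equation}\label{eq:cacc}
\|v\|_Q\le CH^{-1}\|v\|_{L^2(4Q)}\qquad\text{if $v$ is harmonic in }4Q .
\end{equation}
Take a cutoff $\chi$ equal to $1$ on $3Q$ and supported in $\frac72Q$. Then $a(v,\chi^2v)=a(v,\chi^2v-I_h(\chi^2v))$. Apply \eqref{eq:super} to $\chi^2$, using $\max_\tau\chi\le\min_\tau\chi+Ch/H$ and $h\|\nabla v\|_{L^2(\tau)}\le C\|v\|_{L^2(\tau)}$. This yields
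\[
\|\chi\nabla v\|_{L^2}^2\le CH^{-1}\|\chi\nabla v\|_{L^2}\|v\|_{L^2(4Q)}+CH^{-2}\|v\|_{L^2(4Q)}^2,
\]
which proves \eqref{eq:cacc}.

Let $\mathcal X$ be the orthogonal complement of $\V(4Q)$ in $\V(5Q)$, with the inner product $a$. The family $Z^0=\kappa^{-2}Z_Q^\ex$ takes values in $\mathcal X$, and its adjoint is $Z^{0*}v=H^{-1}(\int\phi_iv)_i$. Friedrichs' inequality gives the first assertions of the lemma.

Let $\chi$ now equal $1$ on $\frac{17}4Q$ and be supported in $\frac{19}4Q$. Then $v=I_h(\chi e)$ equals $e$ on $4Q$, lies in $\mathcal X$, and has $\|v\|_a\le C\|e\|_\hQ$. Split the singular value decomposition of $Z^0$ at the value $1/\kappa$. This gives $v=Z^0c^0+r$ with $r\in\mathcal X$ and
\[
|c^0|\le\kappa\|v\|_a,\qquad\|r\|_a\le\|v\|_a,\qquad|Z^{0*}r|\le\kappa^{-1}\|v\|_a .
\]
As in \cite{BH}, combine \eqref{eq:cacc} with Poincar\'e's inequality on the $\kappa^d$ small cubes:
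\[
\|r\|_Q\le CH^{-1}\|r\|_{L^2(4Q)}\le C\big(|Z^{0*}r|+\kappa^{-1}\|r\|_a\big)\le C\kappa^{-1}\|v\|_a .
\]
Take $c=\kappa^{-2}c^0$. Then $|c|\le\kappa^{-1}\|v\|_a$, and $e-Zc=r+(Z_Q^\ex-Z)c$ on $3Q$. \qed

\subsection{Homogenization on most cubes}\label{app:hom}

Write $Q_i$ for the $i$-th ancestor of $Q$, and $\dist_Q$ for the distance in $\|\cdot\|_Q$. The goal of this subsection is one small space that approximates the harmonic functions of all ancestors at once.

\begin{Proposition}\label{prop:all}
For every $s\ge1$ there are numbers $b(Q)\ge1$ satisfying \eqref{eq:moment}, and spaces $E_Q\subset\V$ with $\dim E_Q\le Cb(Q)$, such that
\begin{equation}\label{eq:all}
\dist_Q(v,E_Q)\le2^{-si}\|v\|_{Q_i}\qquad\text{for all $i\ge1$ and all $v$ harmonic in }3Q_i .
\end{equation}
The constants may depend on $s$.
\end{Proposition}

We begin with a single ancestor, following the determinant argument of \cite{LW}.

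\begin{Lemma}\label{lem:one}
For each $Q$ and each fixed $i\ge1$, the inequality in \eqref{eq:all} holds with a space $E_{Q,i}$ of dimension at most $C(s)$.
\end{Lemma}

\begin{proof}
Consider the restriction map from functions harmonic in $3Q_l$ to functions harmonic in $3Q_{l-1}$, with the Hilbert norms $\|\cdot\|_{Q_l}$ and $\|\cdot\|_{Q_{l-1}}$. Its norm is at most $2$. Lemma \ref{lem:Z}, used with a large value of $\kappa$, gives $n=n(s)$ such that its $(n+1)$-th singular value is at most $2^{-2s-1}$. So the product of its $2n$ largest singular values is at most $2^{-2sn}$. This product is submultiplicative, being the norm of the $2n$-th exterior power. The composition of $i$ restrictions therefore has $2n$-th singular value at most $2^{-si}$. Take the span of its leading left singular vectors.
\end{proof}

Adding these spaces over all $i$ would cost a factor $\ln N$. We will need them only for a few $i$.

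Extend $a$ by $\lambda_{\min}I$ outside $\Omega$. For an open cube $D$, define the symmetric matrix $\mathbf a(D)$ by
\begin{equation}\label{eq:cell}
e\cdot\mathbf a(D)e=\min_{w\in\V(D)}\frac1{|D|}\int_D(e+\nabla w)\cdot a(e+\nabla w)\qquad(e\in\R^d).
\end{equation}
Then $\lambda_{\min}\le\mathbf a(D)\le\lambda_{\max}$. By polarization and the Euler--Lagrange equation, the mean over $D$ of the flux $a(e+\nabla w)$ of the minimizer is $\mathbf a(D)e$.

Let $D'$ run over the $2^{md}$ cubes obtained from $D$ by $m$ bisections. Gluing their minimizers shows that $\mathbf a(D)\le\avg_{D'}\mathbf a(D')$. With the Frobenius norm, it follows that
\begin{equation}\label{eq:defect}
\delta_m(D):=\avg_{D'}|\mathbf a(D')|^2-|\mathbf a(D)|^2\ \ge\ \avg_{D'}|\mathbf a(D')-\mathbf a(D)|^2 .
\end{equation}
Indeed, the difference of the two sides is $2\operatorname{tr}[\mathbf a(D)(\avg_{D'}\mathbf a(D')-\mathbf a(D))]\ge0$.

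Call $Q\in\Q_j$ \emph{$m$-good} if $j\ge m$, $4Q\subset\Omega$ and $\delta_m(3Q)\le1/m$. Otherwise call it \emph{$m$-bad}.

\begin{Lemma}\label{lem:pack}
Let $b(Q)$ be one plus the number of $m$-bad cubes containing $Q$. Then \eqref{eq:moment} holds, with a constant depending on $m$.
\end{Lemma}

\begin{proof}
We first show that, for every dyadic cube $Q^\circ$,
\begin{equation}\label{eq:carleson}
\sum_{Q\subset Q^\circ,\ Q\text{ bad}}|Q|\le C(m)|Q^\circ| .
\end{equation}
The levels $j<m$ contribute at most $m|Q^\circ|$. If $4Q\not\subset\Omega$, then $4Q$ meets $\partial\Omega$. There are at most $C2^{l(d-1)}$ such cubes $l$ generations below $Q^\circ$, so they contribute at most $C|Q^\circ|$.

For the third condition we use the three lattice observation of \cite{LN}. The triples of dyadic intervals of length $H$ are the intervals $(kH,(k+3)H)$, $k\in\mathbb Z$. Each has an endpoint in $2H\mathbb Z$, so it is one half of a triple of the next size. Hence every $3Q$ with $Q\subset Q^\circ$ arises by repeated bisection from a triple $D^\circ$ that has the size of $3Q^\circ$ and meets it. There are $5^d$ such $D^\circ$. Let $t_l$ be the mean of $|\mathbf a(D)|^2$ over the $l$-th generation of $D^\circ$. This sequence is nondecreasing and at most $d\lambda_{\max}^2$. Summing over all generations,
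\[
\sum_D\delta_m(D)|D|=|D^\circ|\sum_{l\ge0}(t_{l+m}-t_l)\le md\lambda_{\max}^2|D^\circ| .
\]
So the cubes with $\delta_m(3Q)>1/m$ contribute at most $Cm^2|Q^\circ|$. This proves \eqref{eq:carleson}.

Let $n(x)$ count the bad cubes containing $x$. These cubes are nested, so
\[
\int n^5\le5!\sum_{Q^1\supseteq\dots\supseteq Q^5\text{ bad}}|Q^5|\le5!\,C(m)^5
\]
by five applications of \eqref{eq:carleson}. Since $b(Q)\le1+n$ on $Q$, the lemma follows.
\end{proof}

Inside a good cube, a harmonic function is the sum of one that is harmonic on a much larger cube and one that is very small on a much smaller cube.

\begin{Lemma}\label{lem:split}
Let $s=k+(d-1)/2$ with an integer $k\ge1$. There are integers $\ell$ and $m$, depending only on $k$ and the constants of the problem, with the following property. Let $Q^-\subset Q\subset Q^+$ be cubes of the hierarchy, each $\ell$ generations below the next, and let $Q^+$ be $m$-good. For every $v$ harmonic in $3Q$ there is $w$ harmonic in $3Q^+$ with
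\begin{equation}\label{eq:split}
2^{-s\ell}\|w\|_{Q^+}+2^{s\ell}\|v-w\|_{Q^-}\le\tfrac12\|v\|_Q .
\end{equation}
\end{Lemma}

\begin{proof}
Fix $\ell\ge2$, to be chosen at the end. Suppose that the statement fails for every $m$, with coefficients $a_m$, meshes of size $h_m$, and functions $v_m$. Rescale so that $Q=[0,1)^d$, and normalize $\|v_m\|_Q=1$. Then $h_m\to0$. Along a subsequence, $Q^-$ and $D=3Q^+$ are fixed, and $\mathbf a_m(D)$ converges to a constant matrix $\bar a$ with $\lambda_{\min}\le\bar a\le\lambda_{\max}$.

\emph{Step 1: correctors.} Fix a unit vector $e$. Let $\psi_m$ be the minimizer in \eqref{eq:cell} for $D$. Let $\psi_m'$ be the sum of the minimizers for the $2^{md}$ subcubes $D'$. By orthogonality and \eqref{eq:defect},
\[
|D|^{-1}\|\psi_m-\psi_m'\|_{a_m}^2=e\cdot\big(\avg_{D'}\mathbf a_m(D')-\mathbf a_m(D)\big)e\le m^{-1/2}.
\]
Friedrichs' inequality on each $D'$ gives $\psi_m'\to0$ in $L^2$. The fluxes $a_m(e+\nabla\psi_m')$ are bounded in $L^2(D)$, and their means on the cubes $D'$ are $\mathbf a_m(D')e$. By \eqref{eq:defect} these fluxes converge weakly to $\bar ae$. Thus $y_m=e\cdot x+\psi_m$ is bounded in $H^1(D)$ and satisfies
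\[
y_m\to e\cdot x\ \text{ in }L^2(D),\qquad a_m\nabla y_m\rightharpoonup\bar ae,\qquad\int a_m\nabla y_m\cdot\nabla\varphi=0\quad(\varphi\in\V(D)).
\]

\emph{Step 2: limits of harmonic functions.} Let $u_m$ be harmonic in a fixed cube $D_0\subset D$, with $u_m\rightharpoonup u$ in $H^1(D_0)$ and $a_m\nabla u_m\rightharpoonup\sigma$ in $L^2(D_0)$. Let $\chi\in C_c^\infty(D_0)$. Testing with $I_h\chi$ gives $\diiv\sigma=0$. Next test the equation of $u_m$ with $I_h(\chi y_m)$, test that of $y_m$ with $I_h(\chi u_m)$, and subtract. By \eqref{eq:super} and the symmetry of $a_m$,
\[
\int\big(y_m\,a_m\nabla u_m-u_m\,a_m\nabla y_m\big)\cdot\nabla\chi\to0 .
\]
Hence $\int((e\cdot x)\sigma-u\,\bar ae)\cdot\nabla\chi=0$. Integrating by parts gives $e\cdot\sigma=e\cdot\bar a\nabla u$ for every $e$. So $\diiv(\bar a\nabla u)=0$ in $D_0$.

\emph{Step 3: Taylor expansion.} Along a subsequence $v_m\to v$ in $L^2(3Q)$, where $v$ is $\bar a$-harmonic and $\|v\|_{L^2(3Q)}\le1$. Let $p$ be its Taylor polynomial of degree $k$ at the center of $Q^-$. Then $p$ is $\bar a$-harmonic. Since $4Q^-\subset2Q$, interior estimates give
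\[
\|p\|_{Q^+}\le C2^{\ell(k-1+d/2)},\qquad\|v-p\|_{L^2(4Q^-)}\le C2^{-\ell(k+1+d/2)},
\]
where $C$ depends on $k$ but not on $\ell$.

Put $w_m=\Pi_{Q^+}I_hp$. Since $4Q^+$ lies in the domain, $I_hp\to p$ in $H^1(D)$. By \eqref{eq:C1}, $\limsup\|w_m\|_{Q^+}\le C_1\|p\|_{Q^+}$. Every weak limit of $w_m$ lies in $p+H_0^1(D)$ and is $\bar a$-harmonic by Step 2, so it equals $p$. Thus $w_m\to p$ in $L^2(D)$, and \eqref{eq:cacc} gives
\[
\limsup\|v_m-w_m\|_{Q^-}\le C2^\ell\|v-p\|_{L^2(4Q^-)}\le C2^{-\ell(k+d/2)} .
\]
The left side of \eqref{eq:split} therefore has upper limit at most $C2^{-\ell/2}$. If $\ell$ is chosen so that this is less than $\frac12$, we have a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Increase $s$ so that Lemma \ref{lem:split} applies. Take $\ell$ and $m$ from that lemma and $b$ from Lemma \ref{lem:pack}. Let $Q\in\Q_j$. Call $i\in\{1,\dots,q-j\}$ \emph{regular} if $\ell<i\le q-j-\ell$ and $Q_{i+\ell}$ is $m$-good. At most $2\ell+b(Q)$ indices are not regular. Let $E_Q$ be the sum of the spaces $E_{Q,i}$ of Lemma \ref{lem:one} over those indices. Then $\dim E_Q\le Cb(Q)$. Put
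\[
\omega_i=2^{si}\sup\{\dist_Q(v,E_Q):\ v\text{ harmonic in }3Q_i,\ \|v\|_{Q_i}\le1\}<\infty .
\]
If $i$ is not regular, then $\omega_i\le1$. If $i$ is regular, apply Lemma \ref{lem:split} to $Q_{i-\ell}\subset Q_i\subset Q_{i+\ell}$:
\[
2^{si}\dist_Q(v,E_Q)\le\omega_{i+\ell}2^{-s\ell}\|w\|_{Q_{i+\ell}}+\omega_{i-\ell}2^{s\ell}\|v-w\|_{Q_{i-\ell}}\le\tfrac12\big(\max_l\omega_l\big)\|v\|_{Q_i}.
\]
Hence $\max_i\omega_i\le\max\{1,\frac12\max_i\omega_i\}$, which is \eqref{eq:all}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

The Gram matrix of the retained columns is at least $\frac14I$, and that of the discarded columns is at most $\frac34I$. Therefore
\begin{equation}\label{eq:trunc}
\|Y_Qc\|_Q\ge\tfrac12|c|,\qquad\|X_Q(I-O_QO_Q^T)\|_Q\le1 .
\end{equation}

\emph{Step 1: the families stay nearly harmonic.} We show by induction from the root that
\begin{equation}\label{eq:near}
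\|(I-\Pi_Q)Y_Q\|_Q\le\nu .
\end{equation}
A function harmonic in $3\hQ$ is harmonic in $3Q$, so $I-\Pi_Q=(I-\Pi_Q)(I-\Pi_\hQ)$. Also $(I-\Pi_Q)Z_Q^\ex=0$. Hence
\[
\|(I-\Pi_Q)[\beta Y_\hQ,Z_Q]\|_Q\le2\beta C_1\nu+C_1\le2C_1,
\]
and \eqref{eq:tPi} gives \eqref{eq:near}. The size of $Y_\hQ$ does not enter this bound, which is why a fixed number of sweeps is enough.

\emph{Step 2: approximation.} Fix $u\in\V$ and put $t_Q=\|(I-\Pi_Q)u\|_Q$. Friedrichs' inequality gives $t_Q\le CH_j\|Lu\|_{L^2(3Q)}$ for $Q\in\Q_j$. So $\sum_{Q\in\Q_j}t_Q^2\le CH_j^2\|Lu\|^2$.

We define vectors $c_Q$ from the root down, and put $e_Q=\Pi_Q(u-Y_Qc_Q)$. At the root $c_Q$ is empty and $e_Q=0$, because $\V(3Q)=\V$. Given $c_\hQ$, Lemma \ref{lem:Z} provides $c'$ with
\[
|c'|+\|e_\hQ-Z_Qc'\|_Q\le\eps_0\|e_\hQ\|_\hQ .
\]
Put $c''=(c_\hQ/\beta,c')$ and $c_Q=O_Q^Tc''$. By \eqref{eq:tPi}, $\Pi_QX_Qc''=\Pi_Q(Y_\hQ c_\hQ+Z_Qc')$. Therefore
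\[
e_Q=\Pi_Q\Big[(e_\hQ-Z_Qc')+(I-\Pi_\hQ)(u-Y_\hQ c_\hQ)+X_Q(I-O_QO_Q^T)c''\Big].
\]
Using \eqref{eq:trunc}, \eqref{eq:near} and $2\nu+1/\beta\le1$, we obtain
\[
\|e_Q\|_Q\le C_1\big(\eps_0\|e_\hQ\|_\hQ+|c_\hQ|+2t_\hQ\big),\qquad|c_Q|\le|c_\hQ|/\beta+\eps_0\|e_\hQ\|_\hQ .
\]
Since $C_1\beta\eps_0=1/\beta$, the numbers $r_Q=|c_Q|+\beta\eps_0\|e_Q\|_Q$ satisfy $r_Q\le\frac2\beta(r_\hQ+t_\hQ)$. Let $\bar r_j$ be the $\ell^2$ norm of $(r_Q)_{Q\in\Q_j}$. A cube has at most $2^d$ children, so
\[
\bar r_j\le\tfrac14\big(\bar r_{j+1}+CH_{j+1}\|Lu\|\big),\qquad\bar r_q=0 .
\]
It follows that $\bar r_j\le CH_j\|Lu\|$. Since $\|u-Y_Qc_Q\|_Q\le\|e_Q\|_Q+t_Q+\nu|c_Q|$, this proves (1).

\emph{Step 3: dimension.} Let $|c|\le1$ and write $O_Qc=(c_1,c_2)$, so that $|c_1|,|c_2|\le1$. Then
\begin{equation}\label{eq:unroll}
\Pi_QY_Qc=\beta\Pi_\hQ Y_\hQ c_1+\Pi_QZ_Qc_2+\beta\Pi_Q(I-\Pi_\hQ)Y_\hQ c_1 .
\end{equation}
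The last term has $\|\cdot\|_Q$-norm at most $2\beta C_1\nu=\frac18$. The sum of the last two terms is harmonic in $3Q$, with norm at most a constant $C_2$. Applying \eqref{eq:unroll} to the ancestors of $Q$ in turn gives
\[
\beta\Pi_\hQ Y_\hQ c_1=\sum_{i\ge1}\beta^iv_i,\qquad v_i\text{ harmonic in }3Q_i,\quad\|v_i\|_{Q_i}\le C_2 .
\]
Fix $s$ with $C_2\sum_{i\ge1}(\beta2^{-s})^i\le\frac18$. Take $b$ and $E_Q$ from Proposition \ref{prop:all}, and put $E=E_Q+\operatorname{range}\Pi_QZ_Q$. By \eqref{eq:all}, \eqref{eq:unroll} and \eqref{eq:near},
\[
\dist_Q(Y_Qc,E)\le\tfrac18+\tfrac18+\nu<\tfrac12 .
\]
If $Y_Q$ had more than $\dim E$ columns, some unit vector $c$ would make $Y_Qc$ orthogonal to $E$ for $\|\cdot\|_Q$. By \eqref{eq:trunc} its distance to $E$ would be at least $\frac12$. So $Y_Q$ has at most $Cb(Q)+\kappa^d$ columns, which proves (2).

\emph{Step 4: cost.} For $Q\in\Q_j$, the family $X_Q$ has $n\le Cb(Q)$ columns, each with at most $C2^{jd}$ stored values. The sweeps and the Gram matrix cost at most $Cb(Q)^22^{jd}$ operations. By \eqref{eq:moment} this sums to $CN$ on each of the $q$ levels.

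Since $\|X_Q\|_Q\le C(\|Y_\hQ\|_\hQ+1)$, we have $\|\Gamma\|\le C^q$. A Jacobi rotation on the largest off-diagonal entry costs at most $Cn^2$ operations. It multiplies the squared off-diagonal norm by at most $1-2/n^2$. So the rotations for $Q$ cost at most $Cn^4(q+\ln n)\le Cqb(Q)^5$. By \eqref{eq:moment}, the sum over all cubes of all levels is at most $CqN$. As $q\le C\ln N$, this proves (3). \qed

\subsection{Proof of Theorem \ref{thm:wave}}\label{app:wave}

By Lemma \ref{lem:mass}, a step of \eqref{eq:midap} is the affine map $\Phi_n:(u,p)\mapsto(u^+,p^+)$ given by
\[
(I+R)(u^+-u)=\tfrac\dt2(p+p^+),\qquad p^+-p=\dt\big(F_n-\tfrac12L(u+u^+)\big).
\]
This is the midpoint rule for the mass $I+R$. Testing the second equation with $u^+-u$ shows that the linear part of $\Phi_n$ is an isometry for the norm
\[
\mathcal E(u,p)=\big(\|u\|_a^2+((I+R)^{-1}p,p)\big)^{1/2}.
\]
By \eqref{eq:mid}, $\Phi_n(u_n,v_n+Ru_n')=(u_{n+1},v_{n+1}+Ru_n')$. So the two errors
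\[
d_n=(u_n^\ap-u_n,\ p_n-v_n-Ru_n'),\qquad d_n^+=(u_{n+1}^\ap-u_{n+1},\ p_{n+1}-v_{n+1}-Ru_n')
\]
have the same norm. Moreover $d_0=(0,-Ru_0')$, $d_{n+1}=d_n^+-(0,R(u_{n+1}'-u_n'))$, and $\mathcal E(0,Rw)\le\|R^{1/2}w\|$. Hence
\begin{equation}\label{eq:kicks}
\mathcal E(d_n)=\mathcal E(d_n^+)\le\Lambda:=\|R^{1/2}u_0'\|+\sum_{k=0}^{T/\dt-2}\|R^{1/2}(u_{k+1}'-u_k')\| .
\end{equation}
The velocity error $(u^\ap)_n'-u_n'$ is $(I+R)^{-1}$ applied to the mean of the second components of $d_n$ and $d_n^+$. So both errors in the theorem are at most $\Lambda$.

To bound $\Lambda$, put $y_n=L^{1/2}u_n+iv_n$ and $\mathcal J=I+\frac{i\dt}2L^{1/2}$. Then $\|\mathcal Jy\|=\|\mathcal J^*y\|=\|Jy\|\ge\|y\|$, and \eqref{eq:mid} takes the two equivalent forms
\begin{equation}\label{eq:y}
\mathcal Jy_{n+1}=\mathcal J^*y_n+i\dt F_n,\qquad\mathcal Jy_n'=-iL^{1/2}y_n+iF_n .
\end{equation}
The first gives $\|y_n\|\le\|y_0\|+T\sup\|f\|$. The second then gives $\|Ju_n'\|\le\|y_n\|+\|L^{-1/2}F_n\|\le C\D_0$. By Lemma \ref{lem:mass}, $\Lambda\le C\eta(T/\dt)\D_0$.

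The other bound of Lemma \ref{lem:mass} gives $\Lambda\le C\eta h(\|Jy_0'\|+T\max_k\|Jy_k''\|)$. By \eqref{eq:y},
\[
\mathcal Jy_0'=L^{1/2}v_0+i(f(0)-Lu_0)+i(F_0-f(0)),\qquad\mathcal Jy_0''=-iL^{1/2}y_0'+iF_0' .
\]
We have $\|F_0-f(0)\|\le\frac\dt2\sup\|\dot f\|$ and $\|L^{1/2}\mathcal J^{-1}\|\le2/\dt$. Hence $\|Jy_0'\|\le C(1+T)\D_1$ and $\|Jy_0''\|\le2\D_1$. Second differences of the first equation in \eqref{eq:y} give $\|Jy_{k+1}''\|\le\|Jy_k''\|+\dt\|F_k''\|$. Since $\dt\sum_k\|F_k''\|\le\int_0^T\|\ddot f\|\,dt$, we conclude that $\Lambda\le C\eta h(1+T)\D_1$. \qed

\subsection{Proof of Theorem \ref{thm:euler}}\label{app:euler}

By Lemma \ref{lem:mass}, the error $e_n=u_n^\ap-u_n$ satisfies $(I+R)e_n'+Le_{n+1}=-Ru_n'$, with $e_0=0$. Testing with $2\dt e_n'$ and using Young's inequality gives
\begin{equation}\label{eq:eulererr}
\|e_n\|_a^2\le\frac\dt2\sum_{k<n}\|R^{1/2}u_k'\|^2\le C\eta^2\dt\sum_{k<n}\min\{\|Ju_k'\|^2,\ h^2\|Ju_k'\|_a^2\},
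\end{equation}
where now $J^2=I+\dt L$.

Testing the exact scheme with $2\dt u_k'$ gives
\[
\dt\|Ju_k'\|^2+\|u_{k+1}\|_a^2-\|u_k\|_a^2\le2\dt(f_{k+1},u_k')\le\tfrac12\dt^2\|u_k'\|_a^2+C\sup\|g\|_{H^{-1}}^2 .
\]
Since $\dt\|u_k'\|_a^2\le\|Ju_k'\|^2$, summing over $k$ and using \eqref{eq:eulererr} proves the first bound.

For the second, put $u_{-1}'=f(0)-Lu_0$. Then $J^2u_k'=u_{k-1}'+f_{k+1}-f_k$ for $k\ge0$. Also $\|J^2w\|^2\ge\|w\|^2+\dt\|Jw\|_a^2$. So the numbers
\[
\rho_k=\Big(\|u_k'\|^2+\dt\sum_{l=0}^k\|Ju_l'\|_a^2\Big)^{1/2}\qquad(k\ge-1)
\]
satisfy $\rho_k\le\rho_{k-1}+\|f_{k+1}-f_k\|$. Hence $\rho_{n-1}\le\|f(0)-Lu_0\|+\int_0^T\|\dot f\|\,dt$, and \eqref{eq:eulererr} finishes the proof. \qed

\end{document}
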